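# Normal Scores from Duplicates: Learning the Nonparanormal Transformation from Many Small Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated expression data contain hundreds of tissue types, most of them with very few samples. The group Nearest Shrunken Centroids (gNSC) classifier of Yang, Han, Irizarry and Liu (2014) assumes that one unknown monotone transformation per gene makes every class Gaussian. It estimates this transformation inside each class, which requires large classes. We ask whether large classes are needed, and show that two samples per class suffice. Our estimator uses only ranks and labels, solves a convex problem, and has no tuning parameter. If the latent class means span $R$ standard deviations, its within-class mean squared error on $n$ samples is $O((1+R+\log\log n)/n)$, and both growing terms are unavoidable. For bounded $R$, it attains the exact minimax risk $(1+o(1))\log\log n/n$ for every partition into classes of size at least two. To first order, $n/2$ pairs with unrelated unknown means therefore determine the transformation as accurately as a single class of size $n$.

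## 1 Introduction

Centroid classifiers such as Nearest Shrunken Centroids (Tibshirani, Hastie, Narasimhan and Chu 2002) are built for Gaussian classes with a common variance. Expression data rarely have this form. The nonparanormal model (Liu, Lafferty and Wasserman 2009) asks only that they have it after an unknown increasing transformation of each gene. Yang et al. (2014) adopt this model for gNSC, with a transformation shared by all classes. Their data contain 8,124 samples of 312 tissue types. Since small classes fall outside their asymptotics, they discard every type with fewer than 30 samples, which removes 288 types and 2,614 samples. It is natural to ask how much such classes know about the transformation. None of them can estimate a distribution function, and each brings its own unknown mean, as in the problem of Neyman and Scott (1948).

Earlier work on nonparanormal discriminant analysis treats a fixed number of large classes (Lin and Jeon 2003; Han, Zhao and Liu 2013; Mai and Zou 2015). The closest procedure is the pooled estimator of Mai and Zou, which aligns and averages two class-wise normal score transformations. For one class, the relevant quantity is the squared Wasserstein distance between the empirical and true Gaussian laws. Its mean is of order $\log\log n/n$ (Bobkov and Ledoux 2019), with constant one (Berthet and Fort 2020). Fitting a transformation to an analysis of variance goes back to Box and Cox (1964) and Kruskal (1965). The rank and likelihood theory for an unrestricted transformation concerns a fixed number of regression coefficients (Bickel and Ritov 1997; Zeng and Lin 2007; Hoff and Basu 2026). Panel transformation models do allow one effect per pair. There, Honoré (1993) and Horowitz and Lee (2004) exploit extreme value errors, while Botosaru, Muris and Pendakur (2023) obtain identification through regressor variation or logistic errors. We know of no risk bound for Gaussian classes of bounded size with an unrestricted transformation and no regressors.

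We introduce *replicate normal scores* for this problem. They are obtained by scaling a matrix of rank counts to be doubly stochastic. We prove that (i) their total squared error is $O(1+R+\log\log n)$ for all class sizes and all placements of the means; (ii) this order cannot be improved; and (iii) for bounded $R$, they attain the minimax constant and estimate the transformation at rate $n^{-1/2}$ uniformly on compact sets. The main tool is an exact identity that compares the scores with a Nelson–Aalen type estimator built from the true means.

Section 2 recalls gNSC and its transformation step. Section 3 defines the scores and states the theorems. Section 4 returns to classification. All proofs are in Appendix A.

## 2 Background

### 2.1 Group Nearest Shrunken Centroids

There are $n$ samples in classes $C_1,\dots,C_M$ of sizes $n_1,\dots,n_M$, and $d$ genes in groups $G_1,\dots,G_K$. For group $k$, let $\widetilde\mu_k$ be the overall mean, $\widehat\mu_{mk}$ the mean of class $m$ minus $\widetilde\mu_k$, and $\widehat\Sigma_k$ the covariance matrix of all samples. Put $\widetilde\Sigma_k=\widehat\Sigma_k+s_0^2I$, where $s_0^2$ is the median gene variance, and $\|v\|_k^2=v^T\widetilde\Sigma_k^{-1}v$. Given thresholds $\lambda_{mk}\ge0$, gNSC assigns $x$ to the class minimizing

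$$\delta_m(x)=\sum_{k=1}^K\Big\|x_{G_k}-\widetilde\mu_k-\Big(1-\frac{\lambda_{mk}}{\|\widehat\mu_{mk}\|_k}\Big)_+\widehat\mu_{mk}\Big\|_k^2-2\log\frac{n_m}{n}.\tag{2.1}$$

### 2.2 Class-wise Normal Scores

Before computing (2.1), Yang et al. replace each expression value in class $m$ by

$$\text{class mean}+\widehat\sigma\,\Phi^{-1}\Big(\frac{\text{rank within the class}}{n_m+1}\Big),\tag{2.2}$$

where $\widehat\sigma$ is the standard deviation of the gene. When $n_m=2$, every within-class difference becomes $\pm2\widehat\sigma\Phi^{-1}(2/3)$, so only its sign survives. If $Y_m\sim N(0,2)$ are the true latent differences, the expected total squared error, even after the best rescaling, is

$$\mathbb E\min_c\sum_m(|Y_m|-c)^2=(1-2/\pi)(n-2).\tag{2.3}$$

We will reduce this to $(1+o(1))\log\log n$.

## 3 Method

Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Assume $n\ge3$ and put $\ell_n=\log\log n$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

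### 3.1 Model

Genes are transformed separately, so we fix one gene. We observe the labels and

$$x_a=g(z_a),\qquad z_a\sim N(\mu_a,1)\ \text{ independently},\qquad a=1,\dots,n.\tag{3.1}$$

The means $\mu_a$ are unknown and constant on each class. The function $g$ is unknown and strictly increasing, and need not be continuous. The transformation to be learned is $f=g^{-1}$. The unit variance fixes its scale, and its location is arbitrary. We make two assumptions.

**(A1)** $n_m\ge2$ for every $m$.

**(A2)** $0\le\mu_a\le R$ for every $a$.

The estimator does not use $R$. Let $w_{ab}=1/(n_m-1)$ when $a\ne b$ both lie in $C_m$, and $w_{ab}=0$ otherwise. The matrix $[w_{ab}]$ is symmetric and doubly stochastic. With $L=I-[w_{ab}]$, define

$$\|u\|_L^2=u^TLu=\sum_{a<b}w_{ab}(u_a-u_b)^2=\sum_m\frac{n_m}{n_m-1}\sum_{a\in C_m}(u_a-\bar u_m)^2 .$$

Then $\|u\|_L^2\le2\|u\|_2^2$ and $\mathbb E\|z\|_L^2=n$. Our main loss is $\|\widehat z-z\|_L^2$, which is the loss in (2.3). It ignores the distances between classes that do not overlap, which no method can recover. Theorem 3.3 also controls the error between classes when $R$ is bounded.

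### 3.2 Replicate Normal Scores

Let $\pi_a$ be the rank of $x_a$ among all $n$ samples. For $u\in\mathbb R^n$ and $i<n$, let $\Delta_iu$ be the entry of $u$ at rank $i+1$ minus its entry at rank $i$. We call this the increment across gap $i$. Define

$$W_{ij}=\sum_{a,b}w_{ab}\,1\{\pi_a\le\min(i,j),\ \pi_b>\max(i,j)\},\qquad J=\{i:W_{ii}>0\}.$$

Thus $J$ consists of the gaps straddled by some class. The *replicate normal scores* $\widehat z$ minimize

$$\frac12\|u\|_L^2-\sum_{i\in J}\log\Delta_iu,\tag{3.2}$$

with the conventions $\sum_au_a=0$ and $\Delta_iu=1$ for $i\notin J$. Let $\widehat f$ be any nondecreasing function with $\widehat f(x_a)=\widehat z_a$.

**Theorem 3.1.** *Under (A1), the minimizer exists and is unique. Its increments $h_i=\Delta_i\widehat z$ are the positive solution of*

$$h_i\sum_{j\in J}W_{ij}h_j=1,\qquad i\in J.\tag{3.3}$$

*The iteration $h_i\leftarrow\{h_i/(Wh)_i\}^{1/2}$ converges to this solution from every positive starting point. After sorting, each step costs $O(n)$ operations.*

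Equation (3.3) is a symmetric matrix scaling problem (Sinkhorn 1964), and the iteration is of the kind studied by Knight, Ruiz and Uçar (2014).

**Remark 3.1.** Criterion (3.2) is the Box–Cox profile likelihood with a degrees of freedom correction, and with spacings in place of derivatives, as in Cheng and Amin (1983). The following calculation explains why the unknown means are harmless. For $Z\sim N(\mu,1)$ and smooth increasing $F$, we have $\operatorname{Var}F(Z)\ge(\mathbb EF'(Z))^2$ and $\mathbb E\log F'(Z)\le\log\mathbb EF'(Z)$. Hence

$$\tfrac12\operatorname{Var}F(Z)-\mathbb E\log F'(Z)\ge\tfrac12,$$

with equality only for $F(t)=t+c$. Every class prefers the same transformation, whatever its mean.

### 3.3 Theoretical Properties

#### 3.3.1 *Estimation Error.*

The first bound is nonasymptotic. It allows the means to cluster, to leave wide empty intervals, or to include isolated values.

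**Theorem 3.2.** *(Risk Bound) Under (A1)–(A2),*

$$\mathbb E\|\widehat z-z\|_L^2\le C\{1+\min(R,n)+\log\log n\}.$$

For bounded $R$ we obtain the leading constant, and we control the transformation itself. Put $\bar z=n^{-1}\sum_az_a$ and $\varepsilon_a=\widehat z_a-(z_a-\bar z)$.

**Theorem 3.3.** *(Sharp Constant and Root-$n$ Consistency) Fix $R$. The following hold uniformly over all partitions, means and transformations satisfying (A1)–(A2).*

*(i) $\mathbb E\|\widehat z-z\|_L^2\le(\sqrt{\log\log n}+C_R)^2$, where $C_R$ depends only on $R$.*

*(ii) $\sum_a\varepsilon_a^2=O_P(\log\log n)$ and $\sum_a\varepsilon_a^2/(1+|z_a|)=O_P(1)$.*

*(iii) For each fixed $A$, $\ \sup_{|t|\le A}|\widehat f(g(t))-(t-\bar z)|=O_P(n^{-1/2})$.*

#### 3.3.2 *Minimax Optimality.*

For a given partition, let

$$\mathcal R_n(R)=\inf_{\widetilde z}\ \sup_{g,\mu}\ \mathbb E\|\widetilde z-z\|_L^2,$$

where $\mu$ satisfies (A2). The infimum is over all estimators, including those that use more than ranks.

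**Theorem 3.4.** *(Lower Bounds) Assume (A1).*

*(i) For every partition and every $R\ge0$, $\ \mathcal R_n(R)\ge\log\log n-C$.*

*(ii) If the classes have equal sizes, then $\mathcal R_n(R)\ge c\lfloor\min(R,M)\rfloor$.*

Theorems 3.3 and 3.4 answer our question. For fixed $R$ and any sequence of partitions without singletons,

$$\mathcal R_n(R)=(1+o(1))\log\log n,$$

and the replicate normal scores attain this risk. The first-order risk is the same for $M=1$ and for $M=n/2$. For classes of size two and large $n$, Theorems 3.2 and 3.4 give $\mathcal R_n(R)\asymp\min(R,n)+\log\log n$, uniformly in $R$.

**Remark 3.2.** Some replication is necessary. Suppose that all classes are singletons and that their means are drawn independently from a distribution on $[0,R]$. The $z_a$ are then i.i.d., and their law is an increasing image of $N(0,1)$. The data have exactly the law they would have with zero means and a different $g$.

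## 4 Application to gNSC

Apply (3.2) to each gene, transform a new sample by the fitted functions $\widehat f$, and compute (2.1). Call the result $\widehat\delta_m$. Let $\delta_m^\circ$ be the score computed by an oracle that knows every transformation.

**Corollary 4.1.** *Suppose that each gene satisfies (3.1) and (A1)–(A2), and that $d$, $K$, $R$ and the class sizes are bounded. For any specified class $m$ and a new sample from any class,*

$$\sup_{\lambda_{m1},\dots,\lambda_{mK}\ge0}|\widehat\delta_m-\delta_m^\circ|=O_P(n^{-1/2}).$$

A centroid based on two samples is still noisy, for the oracle as well as for us. The additional error caused by the unknown transformations is governed by the total sample size. The corollary is for fixed $d$, whereas Theorem 3.2 can be summed over any number of arbitrarily dependent genes.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1, and a Comparison Identity

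Define

$$T_i(u)=\sum_{a:\pi_a>i}(Lu)_a=\sum_{\pi_a\le i<\pi_b}w_{ab}(u_b-u_a)=\sum_jW_{ij}\Delta_ju .$$

The rows and columns of $W$ outside $J$ vanish. Since $\sum_a(Lv)_a=0$, summation by parts gives

$$u^TLv=\sum_{i\in J}\Delta_iu\;T_i(v).\tag{A.1}$$

Thus (3.2) equals $\frac12h^TWh-\sum_J\log h_i$, and $W$ is positive semidefinite. This function is strictly convex. Its sublevel sets in $(0,\infty)^J$ are compact, because $h^TWh\ge\sum_iW_{ii}h_i^2$. It therefore has a unique minimizer, characterized by (3.3).

For positive $h,h'$, the inequality $2h_i'h_j'\le h_i'^2h_j/h_i+h_j'^2h_i/h_j$ gives $h'^TWh'\le\sum_ih_i'^2(Wh)_i/h_i$, with equality at $h'=h$. The stated update uniquely minimizes the resulting upper bound on the objective. It is continuous and strictly decreases the objective except at the minimizer, so compactness gives convergence. Finally, $Wh$ is computed from class means and two cumulative sums. ∎

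**Lemma A.1.** *If $u$ and $y$ have nonnegative increments, then*

$$\|\widehat z-u\|_L^2+\|\widehat z-y\|_L^2+2B=\|y-u\|_L^2+2H,\tag{A.2}$$

*where, with $h_i=\Delta_i\widehat z$,*

$$H=\sum_{i\in J}\Big(1-\sqrt{\Delta_iy\,T_i(u)}\Big)^2,\qquad B=\sum_{i\in J}\Big(\sqrt{h_iT_i(u)}-\sqrt{\Delta_iy/h_i}\Big)^2 .$$

*Proof.* By (A.1) and (3.3),

$$(\widehat z-y)^TL(\widehat z-u)=\sum_{i\in J}(h_i-\Delta_iy)\{1/h_i-T_i(u)\}=H-B.$$

Polarization gives (A.2). ∎

The vectors $u$ and $y$ may depend on the unknown parameters. To bound the risk, it is enough to find a vector $y$ close to $z$ whose increments are close to $1/T_i(z)$.

### A.2 Estimates at a Fixed Level

Let $r=\phi/\bar\Phi$ be the Gaussian hazard rate. We use the standard facts

$$r'(s)=r(s)(r(s)-s)\in(0,1),\qquad s_+<r(s)\le1+s_+,\qquad r(s)r(-s)\le C,\qquad\Phi(s)/r(s)\le C.$$

A standard normal variable conditioned to exceed $s$ has mean $r(s)$ and variance $1-r'(s)\le1$. Its fourth central moment is bounded, by log-concavity. Its overshoot is stochastically smaller than an exponential variable of rate $r(s)$, because $r$ increases.

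Fix a level $t$, which we suppress from the notation. Put $u_a=t-\mu_a$ and $I_a=1\{z_a\ge t\}$. Let $r_a,\phi_a,p_a,q_a$ be the values of $r,\phi,\bar\Phi,\Phi$ at $u_a$. Define

$$N=\sum_aI_a,\qquad\Lambda=\sum_ar_aI_a,\qquad\bar\Lambda=\mathbb E\Lambda=\sum_a\phi_a,$$

$$S=\sum_{a,b}w_{ab}(1-I_a)I_b\le N,\qquad T=\sum_{a,b}w_{ab}(1-I_a)I_b(z_b-z_a).$$

Ratios with denominator $N$ or $\Lambda$ are set to zero when $N=0$. At $t=z_b$, the quantity $T$ equals $T_i(z)$ for the gap $i$ just below $z_b$. We write $\rho(z_b)=T(z_b)/\Lambda(z_b)$.

Let $\operatorname{av}$ denote the average over $a$ with weights $\phi_a/\bar\Lambda$, and put

$$\kappa=\mathbb E(S/\Lambda),\qquad\alpha=\operatorname{av}r(-u_a),\qquad\beta=\operatorname{av}r(u_a),\qquad\gamma=\alpha+\sqrt{\alpha\beta}.$$

Finally, let $\bar T=\mathbb E(T\mid I_1,\dots,I_n)$, $D=\bar T-\Lambda$ and $\psi(s)=\min(|s|,s^2/\Lambda)$.

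**Lemma A.2.** *Under (A1)–(A2):*

*(a) $\kappa(t)\le C$ for all $t$, and $\int_R^\infty\mathbb E(N/\Lambda)\,dt\le\ell_n/2+C$.*

*(b) $\mathbb ED=0$ and $\mathbb E\psi(D)\le4\gamma$.*

*(c) For every Borel function $\omega\ge0$,*

$$\mathbb E\sum_b\omega(z_b)\big(1-\sqrt{\rho(z_b)}\big)^2\le C\int\omega\,(\kappa+\gamma)\,dt .$$

*Proof.* (a) Let $a\ne b$ be in the same class, and let $\Lambda'$ be $\Lambda$ without the terms $a$ and $b$. Since $r_a=r_b$,

$$\mathbb E\frac{(1-I_a)I_b}{\Lambda}=q_bp_b\,\mathbb E\frac1{r_b+\Lambda'}\le\frac{2q_b}{r_b}\,\mathbb E\frac{r_bI_b}{\Lambda}.$$

Multiply by $w_{ab}$ and sum to get $\kappa\le2\sup(\Phi/r)$. For $t\ge R$ we have $N/\Lambda\le1\{t\le\max_az_a\}/r(t-R)$. The integral is thus at most $C+\mathbb E\log\{1+\max_a(z_a-\mu_a)_+\}$. By Jensen's inequality, this is at most $C+\ell_n/2$.

(b) Since $r(u_b)+r(-u_b)=r_b/q_b$,

$$D=-\sum_{a,b}w_{ab}\frac{r_b}{q_b}I_b(I_a-p_a).$$

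Write $\xi_a=I_a-p_a$. Dropping subscripts that are constant on the class, class $m$ contributes $-(r/q)\{p\sum_a\xi_a+2\sum_{a<b}w_{ab}\xi_a\xi_b\}$. This has mean zero and variance

$$\frac{r^2}{q^2}\,n_mp^2q\Big(p+\frac{2q}{n_m-1}\Big)\le\frac{2n_m\phi^2}{q}.$$

Hence $\mathbb ED^2\le2\bar\Lambda\alpha$. Also $\operatorname{Var}\Lambda\le\bar\Lambda\beta$, so $\mathbb P(\Lambda<\bar\Lambda/2)\le4\beta/\bar\Lambda$. Use $\psi(D)\le|D|$ and Cauchy–Schwarz on this event, and $\psi(D)\le2D^2/\bar\Lambda$ off it. This gives $\mathbb E\psi(D)\le\sqrt{8\alpha\beta}+4\alpha$.

(c) Given the indicators, $T=\sum_ac_az_a$ is a sum of independent terms, where $c_a=I_a-\sum_bw_{ab}I_b$. We have $|c_a|\le1$, $\sum_a|c_a|=2S$ and $\sum_aI_ac_a=S$. Therefore

$$\mathbb E\{(T-\bar T)^2\mid I\}\le2S,\qquad\mathbb E\{(T-\bar T)^4\mid I\}\le CS^2.\tag{A.3}$$

Since $(\sqrt T-\sqrt\Lambda)^2\le\psi(T-\Lambda)\le4\psi(T-\bar T)+4\psi(D)$, we obtain

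$$\mathbb E(\sqrt T-\sqrt\Lambda)^2\le8\kappa+16\gamma.\tag{A.4}$$

On $\{I_b=1\}$, moving $z_b$ down to $t$ leaves $\Lambda$ unchanged and turns $T$ into $T^b=T-c_b(z_b-t)\ge0$. The resulting values depend only on the other samples. Moreover, $\mathbb E(r_bI_b)=\phi_b$ is the density of $z_b$ at $t$. Thus, for every Borel function $G\ge0$,

$$\mathbb E\sum_b\omega(z_b)G(\rho(z_b))=\int\omega(t)\,\mathbb E\sum_br_bI_b\,G(T^b/\Lambda)\,dt.\tag{A.5}$$

For $G(s)=(1-\sqrt s)^2$, the inner sum on the right is at most

$$2(\sqrt T-\sqrt\Lambda)^2+\frac2\Lambda\sum_br_bI_bc_b(z_b-t).$$

By the overshoot bound, the last term has expectation at most $2\kappa$. Now apply (A.4). ∎

The reflection $z\mapsto R-z$ preserves our assumptions, so each estimate has a mirror version. In it, $\Lambda$ becomes $\Lambda^-(t)=\sum_ar(\mu_a-t)1\{z_a\le t\}$, and $\rho(z_b)$ becomes $\rho^-(z_b)=T_i(z)/\Lambda^-(z_b)$, where $i$ is the gap just above $z_b$.

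### A.3 Proof of Theorem 3.2

Equation (3.3) gives $\|\widehat z\|_L^2=|J|<n$, so the risk is at most $4n$. It remains to prove the bound $C(1+R+\ell_n)$. We may assume that $R$ is an integer.

**Step 1: choosing a direction at each level.** Let $\bar u(t)$ and $v(t)$ be the mean and variance of $u_a$ under $\operatorname{av}$. Differentiation gives $(\operatorname{av}\mu_a)'=v$. Hence

$$\int_{\mathbb R}v\,dt\le R,\qquad\bar u'=1-v.$$

From $r(s)\le1+s_+$ we get $\alpha\le1+\bar u_-+\sqrt v$. We also have

$$r(-s)r(s')\le C(1+|s-s'|)^2\quad\text{for all }s,s'.$$

For $s\ge0$, this follows from $r(s')\le r(s)+|s-s'|$ and $r(-s)\le1$. The case $s'\le0$ is symmetric, and for $s<0<s'$ the product is at most $(1+|s|)(1+s')$. Averaging over $s$ and $s'$ yields $\alpha\beta\le C(1+v)$.

Let $F$ be the union of $[R,\infty)$ and of those cells $[k-1,k)$, $1\le k\le R$, on which $\bar u\ge0$ somewhere. On such a cell, $\bar u_-\le1+\int_{\rm cell}v$, and so $\int_{\rm cell}\gamma\le C(1+\int_{\rm cell}v)$. For $t\ge R$, we have $\alpha\le2\phi(t-R)$ and $\beta\le1+t$. Together with Lemma A.2(a), these bounds give

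$$\int_F(\kappa+\gamma)\,dt\le C(1+R+\ell_n).\tag{A.6}$$

On the remaining cells $\bar u<0$, and reflection changes its sign. The mirror version of (A.6) therefore holds on $F^c$.

**Step 2: the comparison vector.** Let $\mathcal F_t$ record the identities and values of the samples with $z_a\le t$. Their counting process has intensity $\Lambda(t)$. As in Aalen (1978),

$$\mathcal M(t)=\sum_{b:\,z_b\in F,\ z_b\le t}\frac1{\Lambda(z_b)}-\int_{F\cap[0,t]}1\{N(s)\ge1\}\,ds$$

is a square integrable martingale that vanishes for $t<0$. Its predictable variation is $\int_{F\cap[0,t]}ds/\Lambda(s)$. Put $e_a^+=\mathcal M(z_a)$. Each $z_a$ is a stopping time, so $\mathbb E(e_a^+-e_b^+)^2=\mathbb E\int_F|I_a-I_b|\Lambda^{-1}dt$, and similarly for $\mathbb E(e_a^+)^2$. Summing gives

$$\mathbb E\|e^+\|_L^2=\int_F\kappa\,dt,\qquad\mathbb E\|e^+\|_2^2=\int_F\mathbb E(N/\Lambda)\,dt.\tag{A.7}$$

Define $e^-$ in the same way from the reflected data and the reflection of $F^c$. Set $y=z+e^+-e^-$. By (A.6) and (A.7), $\mathbb E\|y-z\|_L^2\le C(1+R+\ell_n)$. The two integrals cancel the increments of $z$. Writing $z_{(i)}$ for the order statistics, we are left with

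$$\Delta_iy=\frac{1\{z_{(i+1)}\in F\}}{\Lambda(z_{(i+1)})}+\frac{1\{z_{(i)}\notin F\}}{\Lambda^-(z_{(i)})}.\tag{A.8}$$

**Step 3: conclusion.** Apply Lemma A.1 with $u=z$. Unless gap $i$ contains one of $0,1,\dots,R$, exactly one term of (A.8) is present. In that case $\Delta_iy\,T_i(z)$ equals $\rho(z_{(i+1)})$ or $\rho^-(z_{(i)})$. A gap with neither term contributes at most $1$ to $H$. A gap with both terms contributes at most

$$(1-\sqrt{\rho+\rho^-})^2\le5+2(1-\sqrt\rho)^2+2(1-\sqrt{\rho^-})^2.$$

Lemma A.2(c) with $\omega=1_F$, inequality (A.6), and their mirror versions give $\mathbb EH\le C(1+R+\ell_n)$. The theorem follows from (A.2). ∎

### A.4 Proof of Theorem 3.3

In this proof, constants may depend on $R$.

**Step 1: a simpler comparison vector.** Repeat the construction of $e^\pm$ with $F=[0,\infty)$. The reflection of $F^c$ lies in $F$, so estimates for $t\ge0$ also cover the negative side. For $t\ge0$,

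$$r_a\asymp1+t,\qquad\Lambda\asymp(1+t)N,\qquad\gamma\le Ce^{-t},\tag{A.9}$$

where the last bound uses $\alpha\le r(R-t)$ and $\beta\le1+t$.

Attach one endpoint $s_i$ to each gap. If $z_{(i+1)}\ge0$, put $s_i=z_{(i+1)}$, $N_i=n-i$ and $\Lambda_i=\Lambda(s_i)$. Otherwise put $s_i=z_{(i)}$, $N_i=i$ and $\Lambda_i=\Lambda^-(s_i)$. Write $\tau_i=1+|s_i|$ and $\rho_i=T_i(z)/\Lambda_i$. Then $\Lambda_i\asymp N_i\tau_i$, and each value of $N_i$ occurs at most twice.

In (A.8), only the gap containing zero has two terms. Remove the second by adding the constant $1/\Lambda^-(z_{(n_-)})\le C/n_-$ to the entries of the $n_-$ negative samples, if there are any. This correction has Euclidean norm at most $C$ and maximum norm $O_P(1/n)$. The resulting vector $y^0$ has increments $1/\Lambda_i$. We claim that $e=y^0-z$ and $Q=\sum_ae_a^2/(1+|z_a|)$ satisfy

$$\max(\mathbb E\|e\|_L^2,\mathbb E\|e\|_2^2)\le(\sqrt{\ell_n}+C)^2,\qquad\mathbb EQ\le C,\qquad\max_{|z_a|\le A}|e_a|=O_P(n^{-1/2}).\tag{A.10}$$

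The vector $e^-$ is $\mathcal F_0$-measurable and $\mathbb E(e^+\mid\mathcal F_0)=0$, so the two are uncorrelated. By (A.7) and Lemma A.2(a), each has expected squared norm at most $\ell_n/2+C$ in either norm. This proves the first claim.

Since $1/(1+t)$ decreases, $\mathcal M(t)^2/(1+t)-\int_0^t\{(1+s)\Lambda(s)\}^{-1}ds$ is a supermartingale. Stop it at each $z_a\vee0$ and sum. The contribution of $e^+$ to $\mathbb EQ$ is bounded by a multiple of $\int_0^\infty(1+t)^{-1}\mathbb E(N/\Lambda)\,dt\le C$, which proves the second claim.

For $t\le A$, the count $N(t)$ dominates a $\mathrm{Bin}(n,\bar\Phi(A))$ variable. Thus $\mathbb E\mathcal M(A)^2=O(1/n)$, and Doob's inequality proves the third claim.

**Step 2: a Hardy inequality.** Define

$$[u]^2=\sum_i(N_i\Delta_iu)^2\asymp\sum_i(\Lambda_i\Delta_iu)^2/\tau_i^2 .$$

Exactly one sample is attached to no gap. Let $u_*$ be the entry of $u$ at that sample. On each side of it, apply the dual Hardy inequality $\sum_j(\sum_{k\ge j}b_k/k)^2\le4\sum_kb_k^2$ (Hardy, Littlewood and Pólya 1952). This gives

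$$\|u-u_*\mathbf 1\|_2\le2[u],\qquad\|u\|_L\le3[u].\tag{A.11}$$

**Step 3: the ratios $\rho_i$.** We show that

$$\mathbb E\sum_i(1-\sqrt{\rho_i})^2/\tau_i^2\le C,\qquad\mathbb E\#\{i:\rho_i<1/4\}\le C,\qquad\mathbb E\#\{i:\rho_i<1/4\}\to0.\tag{A.12}$$

The first bound is Lemma A.2(c) with $\omega=1_F/(1+t)^2$. For the others, use (A.5) with $G(s)=1\{s<1/4\}$. If $T^b<\Lambda/4$, then one of $|T-\bar T|$, $z_b-t$ and $|D|$ exceeds $\Lambda/4$.

Condition on the indicators and apply Markov's inequality, using (A.3) and the second moment of the overshoot. The first two events contribute at most

$$C\,\mathbb E\Big(\frac{S^2}{\Lambda^3}+\sum_b\frac{I_b}{r_b\Lambda^2}\Big)\le\frac{C}{(1+t)^3}\,\mathbb E\frac1N$$

to the integrand. This is at most $C(1+t)^{-3}$, and it tends to zero for fixed $t$.

The third event contributes $\mathbb E(\Lambda1\{|D|>\Lambda/4\})\le16\,\mathbb E\psi(D)\le Ce^{-t}$. For fixed $t$, the variables $\Lambda/4\pm D$ have mean at least $c_tn$, and they change by at most $C_t$ when one indicator changes. By the bounded differences inequality, the third event has exponentially small probability. Since $\Lambda\le C_tn$, its contribution also tends to zero. All these bounds depend only on $t$, $n$ and $R$, so dominated convergence proves (A.12) uniformly.

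**Step 4: proof of (i).** Let $\Delta_iy=1/T_i(z)$ if $\rho_i\ge1/4$, and $\Delta_iy=1/\Lambda_i$ otherwise. For $\rho\ge1/4$ we have $|1/\rho-1|\le6|1-\sqrt\rho|$. Hence (A.12) gives $\mathbb E[y-y^0]^2\le C$. With $u=z$ in Lemma A.1, we have $H\le\#\{i:\rho_i<1/4\}$. By (A.10) and (A.11),

$$\mathbb E\|\widehat z-z\|_L^2\le\mathbb E\|e+(y-y^0)\|_L^2+C\le(\sqrt{\ell_n}+C)^2 .$$

**Step 5: replacing $z$ by $y^0$.** Put $\theta_k=\sqrt{1+\log(n/k)}$. With probability tending to one,

$$\max_{|E|=k}\sum_{a\in E}(1+|z_a|)\le Ck\theta_k\ \text{ for all }k,\qquad\tau_i\ge c\,\theta_{N_i}\ \text{ for all }i.\tag{A.13}$$

The first inequality follows from Jensen's inequality on the event $\sum_a\exp(z_a^2/8)\le Cn$. For the second, Chebyshev's inequality and a union bound show that, with probability tending to one, $N(l)\ge n\bar\Phi(l)/2$ for all integers $0\le l\le\sqrt{\log n}$. For $s_i\ge0$, take $l=\lceil s_i\rceil\le\tau_i$ and use $N_i\ge N(l)$. If this $l$ exceeds $\sqrt{\log n}$, the inequality is immediate. The negative side follows by reflection.

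Let $\eta_i=T_i(e)/\Lambda_i$. Up to sign, $T_i(e)$ is a sum of $N_i$ entries of $Le$. Since $[w_{ab}]$ is doubly stochastic, Cauchy–Schwarz and (A.13) give

$$|T_i(e)|\le2\max_{|E|=N_i}\sum_{a\in E}|e_a|\le C(QN_i\theta_{N_i})^{1/2}.$$

Thus $\eta_i^2\le CQ/(N_i\theta_{N_i})$. Now $k\theta_k\ge\sqrt{\log n}$ for $1\le k\le n$, and $\sum_{k\le n}(k\theta_k^3)^{-1}\le C$. Consequently

$$\max_i|\eta_i|=o_P(1),\qquad\sum_i\eta_i^2/\tau_i^2=O_P(1).$$

With probability tending to one, therefore, $\rho_i\ge1/4$ and $\rho_i^0:=T_i(y^0)/\Lambda_i=\rho_i+\eta_i\ge1/8$ for all $i$. In particular, every gap lies in $J$. On this event, let $y^1$ have increments $1/T_i(y^0)$. Then

$$|\Lambda_i\Delta_i(y^1-y^0)|=|1/\rho_i^0-1|\le6|1-\sqrt{\rho_i}|+32|\eta_i|,$$

so $[y^1-y^0]=O_P(1)$.

Apply Lemma A.1 with $u=y^0$ and $y=y^1$, for which $H=0$. Writing $\nu_i=\Delta_i\widehat z/\Delta_iy^1$, we obtain

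$$B=\sum_i(\nu_i-1)^2/\nu_i\le\tfrac12\|y^1-y^0\|_L^2=O_P(1).$$

Each $\nu_i$ is at most $B+2$, so $\sum_i(\nu_i-1)^2\le B(B+2)$. Since $|\Lambda_i\Delta_i(\widehat z-y^1)|\le8|\nu_i-1|$, we conclude that

$$[\widehat z-y^0]=O_P(1).\tag{A.14}$$

**Step 6: proof of (ii) and (iii).** Let $\zeta=\widehat z-y^0-(\widehat z-y^0)_*\mathbf 1$. Then $\varepsilon$ is $e+\zeta$ minus its mean. By (A.11) and (A.14), $\|\zeta\|_2=O_P(1)$. Also $\sum_a|e_a|\le C\sqrt{Qn}$ by (A.13). The mean of $e+\zeta$ is thus $O_P(n^{-1/2})$, and (A.10) gives (ii).

With probability tending to one, $N_i\ge c_An$ whenever $|s_i|\le A+1$. By Cauchy–Schwarz,

$$\max_{|z_a|\le A+1}|\zeta_a|\le[\zeta]\Big(\sum_{|s_i|\le A+1}N_i^{-2}\Big)^{1/2}=O_P(n^{-1/2}).$$

By (A.10), the same bound holds for $\varepsilon_a$. Finally, with probability tending to one, every subinterval of $[-A-1,A+1]$ of length $n^{-1/2}$ contains a sample. Monotonicity of $\widehat f\circ g$ gives (iii). ∎

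### A.5 Proof of Theorem 3.4

**Part (i).** Take all means equal to zero. We first reduce to rank estimators by a Ramsey argument, in the manner of Moran, Snir and Manber (1985).

Work in $\mathbb R^n/\ker L$ with norm $\|\cdot\|_L$, and let $\Pi$ be the projection onto a large ball centered at zero. Fix an estimator $\widetilde z$ and $\eta>0$. For $j\in\mathbb N^n$ with distinct entries, put $\Psi(j)=\mathbb E\,\Pi\widetilde z(j+U)$, where $U$ is uniform on $[0,1)^n$. Color each $n$-subset of $\mathbb N$ by the values of $\Psi$ at its $n!$ orderings, rounded to a finite $\eta$-net of the ball. Ramsey's theorem gives integers $j_0<j_1<\cdots$ on which $\Psi$ is within $\eta$ of a function $\Psi_0$ of the ranks.

For an integer $l$, consider the strictly increasing function

$$g(t)=j_{\lfloor2^l\Phi(t)\rfloor}+2^l\Phi(t)-\lfloor2^l\Phi(t)\rfloor .$$

The fractional parts of the $x_a$ are uniform and independent of the $\sigma$-field $\mathcal G_l$ generated by their integer parts. Since $\Pi$ is a contraction, Jensen's inequality bounds the risk from below by

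$$\mathbb E\Big[1\{\text{the }\lfloor x_a\rfloor\text{ are distinct}\}\,\big\|\Psi(\lfloor x\rfloor)-\mathbb E(\Pi z\mid\mathcal G_l)\big\|_L^2\Big].$$

Let $l\to\infty$. The square root of the maximal risk is at least $(\mathbb E\|\Psi_0(\pi)-\Pi z\|_L^2)^{1/2}-\eta$. Letting $\eta\to0$ and the ball grow, we get

$$\mathcal R_n(R)\ge\mathbb E\|z-\mathbb E(z\mid\pi)\|_L^2=\frac n{n-1}\Big(\sum_i\operatorname{Var}z_{(i)}-1\Big).$$

The equality holds because $\pi$ is uniform and independent of the order statistics, $\sum_{a<b}w_{ab}=n/2$, and $n\operatorname{Var}\bar z=1$.

Let $X_k$ be the $k$-th largest sample, where $k\le n/2$. Its density is $e^{-V}=n\binom{n-1}{k-1}\bar\Phi^{k-1}\Phi^{n-k}\phi$. Integration by parts and Cauchy–Schwarz give $\operatorname{Var}X_k\ge1/\mathbb EV''(X_k)$, and

$$V''(t)=1+(k-1)r'(t)+(n-k)r(-t)\{r(-t)+t\}.$$

The density of $X_k$ times $(n-k)r(-t)$ equals the density of $X_{k+1}$ times $k\,r(t)$. Both $r(t)$ and $r(-t)+t$ lie in $(0,1+t_+]$. Hence

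$$\mathbb EV''(X_k)\le k+k\,\mathbb E\{1+(X_{k+1})_+\}^2.$$

The bound $\mathbb P(X_{k+1}>t)\le(n/k)e^{-t^2/2}$ for $t\ge0$ gives $\mathbb E(X_{k+1})_+^2\le2\theta_k^2$. Thus $\mathbb EV''(X_k)\le2k(1+\theta_k)^2$. By symmetry of the two tails,

$$\sum_i\operatorname{Var}z_{(i)}\ge\sum_{k\le n/2}\frac1{k(1+\theta_k)^2}\ge\sum_{k\le n/2}\Big(\frac1{k\theta_k^2}-\frac2{k\theta_k^3}\Big)\ge\ell_n-C.$$

**Part (ii).** We use Assouad's method. Let $l=\lfloor\min(R,M)\rfloor\ge1$ and $n_0=n/l$. Distribute the classes as evenly as possible among the means $k-\frac12$, $k=1,\dots,l$. Each mean receives between $n_0/2$ and $2n_0$ samples.

Fix a nonzero smooth function $\chi$ supported in $(0,1)$ with $|\chi|,|\chi'|\le1$, and put $\chi_k(x)=\chi(x-k+1)$. For $\omega\in\{0,1\}^l$ and a small constant $c_0\le1/2$, define

$$f_\omega(x)=x+\frac{c_0}{\sqrt{n_0}}\sum_k\omega_k\chi_k(x).$$

Under $g=f_\omega^{-1}$, the density of $x_a$ is $f_\omega'\,\phi(f_\omega-\mu_a)$. Let $\omega'$ differ from $\omega$ only in coordinate $k$. The two densities differ only on $[k-1,k]$. By the mean value theorem, their squared Hellinger distance is at most $Cc_0^2n_0^{-1}e^{-|k-\mu_a|}$. Summing over $a$ shows that the two joint laws are within total variation distance $Cc_0$.

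Let $\mathcal L_k(\omega)$ be the part of $\|\widetilde z-f_\omega(x)\|_L^2$ that comes from pairs $a<b$ with mean $k-\frac12$ and $x_a,x_b\in[k-1,k]$. Let $V_k=\sum w_{ab}\{\chi_k(x_a)-\chi_k(x_b)\}^2$, summed over the same pairs. For every data set,

$$\mathcal L_k(\omega)+\mathcal L_k(\omega')\ge\frac{c_0^2V_k}{2n_0}.$$

We have $V_k\le Cn_0$. Also $\mathbb E_\omega V_k\ge cn_0$, because the relevant densities are at least $\phi(1/2)/2$ on $[k-1,k]$. Hence $\mathbb P_\omega(V_k\ge cn_0/2)\ge c_1$, where $c$ and $c_1$ do not depend on $c_0$. It follows that

$$\mathbb E_\omega\mathcal L_k(\omega)+\mathbb E_{\omega'}\mathcal L_k(\omega')\ge\tfrac14c\,c_0^2(c_1-Cc_0),$$

which is a positive constant for small $c_0$. Sum over $k$ and average over $\omega$. ∎

### A.6 Proof of Corollary 4.1

The score (2.1) is unchanged when a gene is shifted, so we may center the latent data. The empirical covariance of genes $j$ and $j'$ then changes by two terms of the form $n^{-1}\sum_a\varepsilon_{aj}(z_{aj'}-\bar z_{j'})$ and by $n^{-1}\sum_a\varepsilon_{aj}\varepsilon_{aj'}$. Theorem 3.3(ii) and Cauchy–Schwarz with weights $1+|z_{aj}|$ bound the former by $O_P(n^{-1/2})$. The latter is $O_P(\ell_n/n)$. Hence $s_0^2$ and each $\widetilde\Sigma_k$ change by $O_P(n^{-1/2})$. Both versions of $\widetilde\Sigma_k$ are bounded in probability, and they dominate $I/2$ with probability tending to one.

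The new sample and the members of class $m$ have boundedly many latent values, all of them $O_P(1)$. By Theorem 3.3(iii), the vectors $x_{G_k}-\widetilde\mu_k$ and $\widehat\mu_{mk}$ change by $O_P(n^{-1/2})$. The same is true after multiplication by $\widetilde\Sigma_k^{-1/2}$. In these coordinates, the shrinkage in (2.1) is the map $v\mapsto(1-\lambda_{mk}/\|v\|_2)_+v$, which is 1-Lipschitz and fixes zero for every threshold. The claim follows. ∎
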